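# The Trade-off Between Randomness and Accuracy in Regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic subgradient methods minimize a regularized average of $m$ convex Lipschitz losses at the rate $1/T$ by drawing a fresh random index on each of $T$ rounds. We study how much of this randomness is needed. For Euclidean regularization and $1\le k\le\lceil\log_2\log_2T\rceil$, we describe an algorithm that makes $T$ subgradient queries, draws only $k$ random indices and $O(k\log T)$ further bits, and has expected error $O((\log^2(T)/T)^{1-2^{-k}})$. The bound depends neither on $m$ nor on the dimension. We show that the exponent is optimal for all algorithms with this amount of randomness, provided that $m$ is sufficiently large compared with $T$ and the dimension is sufficiently large. In this regime, $(1+o(1))\log_2\log_2T$ random indices are necessary and sufficient for the rate $1/T$ up to logarithmic factors. The algorithm rests on a strategy for strongly convex repeated games that tolerates an opponent who knows all future examples. It extends to entropic regularization, at a cost polylogarithmic in the dimension. For Euclidean problems sampled by a reversible Markov chain, it makes the mixing time an additive cost rather than a multiplicative one.

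## 1 Introduction

In a strongly convex repeated game, a predictor picks vectors from a convex set $S\subseteq\mathbb R^n$, and after each pick an opponent reveals a strongly convex loss. Shalev-Shwartz and Singer [18] gave strategies with logarithmic regret for such games and used them to solve

$$\min_{\mathbf w\in S}\;P(\mathbf w)=\sigma f(\mathbf w)+F(\mathbf w),\qquad F(\mathbf w)=\frac1m\sum_{i=1}^m\ell_i(\mathbf w).\tag{1}$$

Here $f$ is 1-strongly convex, and we take the losses to be convex and $L$-Lipschitz. Two opponents are proposed in [18]. The first plays $P$ on every round. It needs no randomness, but evaluates $m$ subgradients per round. The second plays $\sigma f+\ell_i$ for a fresh random index $i$, and yields error $O(\log(T)/T)$ from $T$ subgradients. The rate was later improved to the optimal $O(L^2/(\sigma T))$ [9]. Randomness cannot simply be dropped, since the cost of every deterministic method grows linearly with $m$ [19].

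We determine what lies between these two extremes. We measure randomness by the number of equally likely seeds, so that $k$ random indices amount to $m^k$ seeds. Let $f=\frac12\|\cdot\|_2^2$, allow $T$ queries and $m^\alpha$ seeds, and suppose that $k<\alpha<k+1$ for an integer $0\le k\le\lceil\log_2\log_2T\rceil$. We prove that, for all sufficiently large $m$, the best expected error that can be guaranteed in every dimension satisfies

$$\frac{L^2}{128\,\sigma}\left(\frac1T\right)^{1-2^{-k}}\;\le\;\text{error}\;\le\;O\!\left(\frac{L^2}{\sigma}\left(\frac{\log^2T}{T}\right)^{1-2^{-k}}\right).\tag{2}$$

One random index thus buys the exponent $1/2$, two buy $3/4$, and three buy $7/8$. About $\log_2\log_2T$ indices recover the rate of independent sampling up to a factor $\log^2T$.

The algorithm itself works for every $m$ and $n$, using $k$ indices and $O(k\log T)$ further bits. The lower bound needs very high dimension, and its losses are general convex functions rather than hinge losses. It needs $m\ge T^{O(k)}$ if the indices are chosen without looking at the data, and $m$ exponential in $T^{k+1}$ otherwise. We do not know whether the logarithms in Eq. (2) can be removed.

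The difficulty with a short seed is that a high-dimensional iterate can encode it. The next example is then a function of the current iterate, and the usual passage from regret to expected error fails. Our solution has two parts. First, we modify the update of [18] so that it finds a point *close* to the minimizer whenever the subgradients *at the minimizer* have small partial sums. One random index suffices for this. For non-smooth losses, however, closeness gives only error $T^{-1/2}$. Second, we solve $k$ such problems in succession, each much more strongly convex than the last.

Earlier departures from independent sampling do not give these guarantees. For non-smooth losses, shuffling can be polynomially slower than independent sampling [10, 12]. The analysis through partial sums of gradients in [13] is close in spirit to ours, but relies on smoothness. Bounds for Markov chain sampling, which cover walks on expanders, are multiplied by the mixing time [4, 5]. General derandomization tools [15, 16] give seed lengths that depend on the size of the instance or of the memory, and hence on the dimension. We know of no earlier guarantee of order $T^{-1+o(1)}$, uniform in $m$ and $n$, that uses $T^{o(1)}$ random indices.

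Sec. 2 fixes the model and the sampling tools. We describe and analyze the predictor in Sec. 3, apply it to Eq. (1) in Sec. 4, and prove the lower bounds in Sec. 5.

## 2 Mathematical Background

We write $[m]=\{1,\dots,m\}$ and $(x)_+=\max\{x,0\}$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_\star$. The set $S$ is closed and convex, and $f$ is differentiable and 1-strongly convex over $S$. That is, its Bregman divergence satisfies

$$B_f(\mathbf v\|\mathbf w)=f(\mathbf v)-f(\mathbf w)-\langle\nabla f(\mathbf w),\mathbf v-\mathbf w\rangle\ge\tfrac12\|\mathbf v-\mathbf w\|^2 .$$

Consequently, for every $\alpha>0$,

$$|\langle\boldsymbol\lambda,\mathbf v-\mathbf w\rangle|\le\alpha B_f(\mathbf v\|\mathbf w)+\frac{\|\boldsymbol\lambda\|_\star^2}{2\alpha}.\tag{3}$$

Our two examples are $f(\mathbf w)=\frac12\|\mathbf w\|_2^2$ with the Euclidean norm, and the entropy $f(\mathbf w)=\sum_jw_j\log(nw_j)$ on the simplex with the $\ell_1$ norm. The boundary of the simplex causes no trouble. We only take gradients at minimizers of a positive multiple of $f$ plus a Lipschitz function, and these have positive coordinates.

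The losses $\ell_i:\mathbb R^n\to\mathbb R$ are convex and $L$-Lipschitz, so their subgradients have dual norm at most $L$. A *query* $(i,\mathbf w)\in[m]\times S$ returns $\ell_i(\mathbf w)$ and a subgradient, selected by a fixed measurable rule that is part of the instance.

**Definition 1** *An algorithm with $N$ **seeds** is a list of $N$ deterministic measurable algorithms, one of which is chosen uniformly at random. Each makes at most $T$ queries and outputs a point of $S$. The algorithm is **oblivious** if the indices it queries depend only on the seed.*

We will use the following standard lemma several times. Its proof is in Appendix A.

**Lemma 1** *Suppose that $g-\alpha f$ is convex over $S$, where $\alpha>0$, and that $\mathbf w$ minimizes $g$ over $S$. Then $g(\mathbf v)\ge g(\mathbf w)+\alpha B_f(\mathbf v\|\mathbf w)$ for all $\mathbf v\in S$.*

The only property that we require of a sequence of indices is that it estimates means well.

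**Definition 2** *Let $\pi$ be a distribution on $[m]$, uniform unless stated otherwise, and let $\kappa\ge1$. A random sequence $i_1,\dots,i_T$ is a $\kappa$-**sampler** for $\|\cdot\|_\star$ if, for all fixed vectors $\boldsymbol\mu_1,\dots,\boldsymbol\mu_m$ with $\|\boldsymbol\mu_i\|_\star\le1$ and every interval $I\subseteq[T]$,*

$$\mathbb E\Big\|\sum_{t\in I}(\boldsymbol\mu_{i_t}-\bar{\boldsymbol\mu})\Big\|_\star^2\le\kappa|I|,\qquad\text{where }\ \bar{\boldsymbol\mu}=\sum_i\pi_i\boldsymbol\mu_i .$$

**Example 1** *Pairwise independent indices with law $\pi$ form a 1-sampler for the Euclidean norm.*

**Example 2** *Consider a stationary reversible Markov chain with second largest eigenvalue $1-1/t_{\rm rel}$. The sum of a scalar function over $I$ has variance at most $2t_{\rm rel}|I|$ times the variance of one term [11, Chapter 12]. Summing over coordinates shows that the chain is a $2t_{\rm rel}$-sampler for the Euclidean norm.*

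Samplers with short seeds come from combining limited independence with an expander, an idea due to Chor and Goldreich [3] and Goldreich and Wigderson [8]. We prove the version we need in Appendix A.

**Lemma 2** *For all $m$ and $T$ and every even $p\ge2$, there is a $16p$-sampler for the $\ell_p$ norm that uses one uniform index from $[m]$ and at most $\frac{p^2}2\log_2T+3p$ further bits.*

## 3 A Strategy Against an Opponent Who Knows the Seed

Fix a function $\psi$ that equals $\gamma f$ plus an affine function, where $\gamma\ge0$. On round $t$ the predictor plays $\mathbf w_t$, and the opponent answers with

$$g_t(\mathbf w)=\langle\boldsymbol\lambda_t,\mathbf w\rangle+\psi(\mathbf w).$$

Besides the regret, we need to control $\sum_t\langle\boldsymbol\xi_t,\mathbf w_t\rangle$ for a noise sequence $\boldsymbol\xi_t$ that the predictor never sees. The opponent may know this whole sequence, and may choose $\boldsymbol\lambda_t$ so as to steer the predictor toward future noise.

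The game lasts $2^J$ rounds, which we halve repeatedly into *dyadic* intervals. The first and second halves of an interval $I$ are denoted $I^-$ and $I^+$. We write $g_I=\sum_{t\in I}g_t$ and $\boldsymbol\xi_I=\sum_{t\in I}\boldsymbol\xi_t$. The predictor follows a recursive procedure.

- Parameters: an integer $J\ge1$ and a scalar $\beta>0$. Set $\beta_h=\beta(1+h/J)$.
- **Play**$(I,\mathbf a)$, for a dyadic interval $I$ of length $2^h$ and an anchor $\mathbf a\in S$:
  - If $I=\{t\}$, play $\mathbf w_t=\operatorname{argmin}_{\mathbf w\in S}\ \psi(\mathbf w)+\beta B_f(\mathbf w\|\mathbf a)$ and receive $\boldsymbol\lambda_t$.
  - Otherwise:
    1. Call Play$(I^-,\mathbf a)$.
    2. Set $\mathbf a^+=\operatorname{argmin}_{\mathbf w\in S}\ g_{I^-}(\mathbf w)+\beta_hB_f(\mathbf w\|\mathbf a)$.
    3. Call Play$(I^+,\mathbf a^+)$.

Each minimization is one evaluation of the gradient of the conjugate $f^\star$, as in the update of [18]. There are fewer than two evaluations per round on average, and $O(J)$ vectors are stored.

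**Example 3** *Let $S=\mathbb R^n$, $f=\frac12\|\cdot\|_2^2$ and $\psi=0$. Let $2^{h(s,t)}$ be the length of the smallest dyadic interval that contains $s$ and $t$. Then*

$$\mathbf w_t=\mathbf a-\sum_{s<t}\frac{\boldsymbol\lambda_s}{\beta_{h(s,t)}}.$$

*This is gradient descent in which the step size attached to a past gradient slowly fades, from about $1/\beta$ to $1/(2\beta)$.*

### 3.1 Analysis

The increase from $\beta_{h-1}$ to $\beta_h$ leaves some slack whenever the anchor moves. We spend this slack on the correlation between the move and the future noise. The dyadic bookkeeping is that of the Rademacher–Menshov inequality. For arbitrary vectors $\boldsymbol\xi_t$, define

$$V_{\{t\}}=\|\boldsymbol\lambda_t\|_\star^2+\|\boldsymbol\xi_t\|_\star^2,\qquad V_I=V_{I^-}+V_{I^+}+J\|\boldsymbol\xi_{I^+}\|_\star^2 .$$

**Lemma 3** *For every call Play$(I,\mathbf a)$ with $|I|=2^h$ and every $\mathbf v\in S$,*

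$$\sum_{t\in I}\big(g_t(\mathbf w_t)-\langle\boldsymbol\xi_t,\mathbf w_t-\mathbf a\rangle\big)\le g_I(\mathbf v)+\beta_hB_f(\mathbf v\|\mathbf a)+\frac{V_I}{2\beta}.$$

**Proof** We use induction on $h$. For $I=\{t\}$, Lemma 1 gives

$$\psi(\mathbf w_t)+\beta B_f(\mathbf w_t\|\mathbf a)+\beta B_f(\mathbf v\|\mathbf w_t)\le\psi(\mathbf v)+\beta B_f(\mathbf v\|\mathbf a).$$

By Eq. (3),

$$\langle\boldsymbol\lambda_t,\mathbf w_t-\mathbf v\rangle-\langle\boldsymbol\xi_t,\mathbf w_t-\mathbf a\rangle\le\beta B_f(\mathbf v\|\mathbf w_t)+\beta B_f(\mathbf w_t\|\mathbf a)+\frac{V_{\{t\}}}{2\beta}.$$

Adding these inequalities proves the case $h=0$.

For $h\ge1$, the left-hand side of the claim equals the sum of the left-hand sides for the two recursive calls, minus $\langle\boldsymbol\xi_{I^+},\mathbf a^+-\mathbf a\rangle$. Apply the inductive hypothesis to $I^-$ at the point $\mathbf a^+$, and to $I^+$ at the point $\mathbf v$. Bound the extra inner product by Eq. (3) with $\alpha=\beta/J$. The resulting upper bound is

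$$g_{I^-}(\mathbf a^+)+\Big(\beta_{h-1}+\frac\beta J\Big)B_f(\mathbf a^+\|\mathbf a)+\beta_{h-1}B_f(\mathbf v\|\mathbf a^+)+g_{I^+}(\mathbf v)+\frac{V_I}{2\beta}.$$

Since $\beta_{h-1}+\beta/J=\beta_h$, Lemma 1 bounds the first three terms by $g_{I^-}(\mathbf v)+\beta_hB_f(\mathbf v\|\mathbf a)$. ■

**Theorem 1** *Run Play$(I,\mathbf a)$ with $|I|=2^J$, and let $\mathbf a'$ minimize $g_I+2\beta B_f(\cdot\|\mathbf a)$ over $S$. Then, for every opponent, every sequence $\boldsymbol\xi_t$ and every $\mathbf u\in S$,*

$$\sum_{t\in I}\big(g_t(\mathbf w_t)-g_t(\mathbf u)-\langle\boldsymbol\xi_t,\mathbf w_t-\mathbf u\rangle\big)+\gamma2^JB_f(\mathbf u\|\mathbf a')\le3\beta B_f(\mathbf u\|\mathbf a)+\frac{V_I+\|\boldsymbol\xi_I\|_\star^2}{2\beta}.$$

**Proof** Use Lemma 3 with $\mathbf v=\mathbf a'$, noting that $\beta_J=2\beta$. By Lemma 1,

$$g_I(\mathbf a')+2\beta B_f(\mathbf a'\|\mathbf a)\le g_I(\mathbf u)+2\beta B_f(\mathbf u\|\mathbf a)-\gamma2^JB_f(\mathbf u\|\mathbf a').$$

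It remains to add $\langle\boldsymbol\xi_I,\mathbf u-\mathbf a\rangle\le\beta B_f(\mathbf u\|\mathbf a)+\|\boldsymbol\xi_I\|_\star^2/(2\beta)$. ■

## 4 Regularized Loss Minimization

The analysis in this section applies to any weighted average $F=\sum_i\pi_i\ell_i$, provided that the samplers are taken with respect to $\pi$.

We first use a single sampler to locate the minimizer of $F+\psi$, where $\psi$ is as in Sec. 3 with $\gamma>0$. As in [9], we work in epochs of doubling length.

- **Locate**$(\psi,T')$, for a real budget $T'\ge4$:
  - Draw a $\kappa$-sampler $i_1,i_2,\dots$, and set $\mathbf a=\operatorname{argmin}_S\psi$.
  - For $J=1,\dots,Q$, where $Q=\lfloor\log_2T'\rfloor-1$:
    1. Let $I$ be the next $2^J$ rounds, and set $\beta=\gamma2^J/12$.
    2. Run Play$(I,\mathbf a)$, obtaining $\boldsymbol\lambda_t\in\partial\ell_{i_t}(\mathbf w_t)$ by a query.
    3. Replace $\mathbf a$ by the point $\mathbf a'$ of Thm. 1.
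  - Return $\mathbf v=\mathbf a$ and the average $\bar{\mathbf w}$ of the points played in the last epoch.

The procedure makes fewer than $2^{Q+1}\le T'$ queries.

**Lemma 4** *Let $\mathbf u$ minimize $F+\psi$ over $S$, and let $\epsilon=320\,\kappa\log_2^2(T')/T'$. Then*

$$\mathbb E\,B_f(\mathbf u\|\mathbf v)\le\frac{\epsilon L^2}{\gamma^2},\qquad\mathbb E\,(F+\psi)(\bar{\mathbf w})-(F+\psi)(\mathbf u)\le\big(\epsilon+\sqrt{8\epsilon}\,\big)\frac{L^2}\gamma .$$

**Proof** By the sum rule for subdifferentials, there are $\boldsymbol\mu_i\in\partial\ell_i(\mathbf u)$, with mean $\bar{\boldsymbol\mu}$, such that $\mathbf u$ minimizes over $S$ the convex function

$$\phi(\mathbf w)=\langle\bar{\boldsymbol\mu},\mathbf w-\mathbf u\rangle+\psi(\mathbf w)-\psi(\mathbf u).$$

These vectors do not depend on the sampler. Lemma 1 gives $\phi(\mathbf w)\ge\frac\gamma2\|\mathbf w-\mathbf u\|^2$. Set $\boldsymbol\xi_t=\boldsymbol\mu_{i_t}-\bar{\boldsymbol\mu}$. Since subgradients of $\ell_{i_t}$ are monotone,

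$$g_t(\mathbf w_t)-g_t(\mathbf u)-\langle\boldsymbol\xi_t,\mathbf w_t-\mathbf u\rangle=\langle\boldsymbol\lambda_t-\boldsymbol\mu_{i_t},\mathbf w_t-\mathbf u\rangle+\phi(\mathbf w_t)\ge\phi(\mathbf w_t).\tag{4}$$

Consider epoch $J$. On each of the $J$ levels of the recursion, the second halves have total length $2^{J-1}$. Also $\|\boldsymbol\lambda_t\|_\star\le L$ and $\|\boldsymbol\xi_t\|_\star\le2L$. Definition 2 therefore gives

$$\mathbb E\big[V_I+\|\boldsymbol\xi_I\|_\star^2\big]\le L^22^J\big(5+\kappa J^2/2+\kappa\big)\le6.5\,\kappa J^2L^22^J .$$

Let $d_J$ be the expectation of $\phi(\bar{\mathbf w}_J)+\gamma B_f(\mathbf u\|\mathbf a_J)$, where $\bar{\mathbf w}_J$ is the average point of epoch $J$ and $\mathbf a_J$ is the anchor after that epoch. For the initial anchor $\mathbf a_0$, let $d_0=\gamma B_f(\mathbf u\|\mathbf a_0)$. Divide Thm. 1 by $2^J$ and use Eq. (4), the convexity of $\phi$, and $\phi\ge0$. We obtain

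$$d_J\le\frac{d_{J-1}}4+\frac{40\,\kappa Q^2L^2}{\gamma2^J}.$$

To bound $d_0$, use Lemma 1 and the optimality of $\mathbf u$:

$$d_0\le\psi(\mathbf u)-\psi(\mathbf a_0)\le L\|\mathbf u-\mathbf a_0\|\le L\sqrt{2d_0/\gamma}.$$

Thus $d_0\le2L^2/\gamma$, and induction gives $d_J\le80\,\kappa Q^2L^2/(\gamma2^J)$. As $2^Q>T'/4$, we get $d_Q\le\epsilon L^2/\gamma$. This proves the first claim. For the second, note that

$$(F+\psi)(\bar{\mathbf w})-(F+\psi)(\mathbf u)\le\phi(\bar{\mathbf w})+2L\|\bar{\mathbf w}-\mathbf u\|\le\phi(\bar{\mathbf w})+2L\sqrt{2\phi(\bar{\mathbf w})/\gamma},$$

and apply Jensen's inequality. ■

The first bound of Lemma 4 has the desired order, while the second contains a square root. That square root is harmless when $\gamma$ is large, so we raise $\gamma$ in stages. Increasing the regularization around the latest solution is an idea from [1, 7]. Our schedule is doubly exponential, like those used to limit the number of switches in bandit problems [2].

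- Parameters: $T\ge4$ and an integer $1\le k\le\lceil\log_2\log_2T\rceil$.
- Set $\delta=320\,\kappa\log_2^2(T)/T$. If $\delta\ge1$, output $\operatorname{argmin}_Sf$ and stop.
- Set $A=\delta^{-2^{-k}}$ and $\gamma_r=\sigma\,4^{r-1}A^{2^{r-1}-1}$.
- For $r=1,\dots,k$:
  1. Let $\psi_1=\sigma f$. For $r\ge2$, let $\psi_r=\sigma f+(\gamma_r-\sigma)B_f(\cdot\|\mathbf v_{r-1})$.
  2. Obtain $(\mathbf v_r,\bar{\mathbf w}_r)$ from Locate$(\psi_r,T/2^r)$, using a new independent sampler.
- Output $\bar{\mathbf w}_k$.

**Theorem 2** *The algorithm makes at most $T$ queries, and its output $\mathbf w$ satisfies*

$$\mathbb E\,P(\mathbf w)-\min_SP\le\frac{22L^2}\sigma\left(\frac{320\,\kappa\log_2^2T}T\right)^{1-2^{-k}}.$$

*For $k=\lceil\log_2\log_2T\rceil$, the right-hand side is $O(\kappa L^2\log^2(T)/(\sigma T))$.*

**Proof** By Lemma 1, the minimizer of $f$ has error at most $\max_x(Lx-\sigma x^2/2)=L^2/(2\sigma)$. This settles the case $\delta\ge1$.

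Suppose that $\delta<1$. Since $2^k<2\log_2T$, every budget $T/2^r$ is at least 4. The budgets sum to less than $T$. Let $P_r=F+\psi_r$, with minimizer $\mathbf u_r$. We have $P_1=P$ and $P_r\ge P$, and so

$$\min P_{r+1}\le P_{r+1}(\mathbf u_r)\le\min P_r+\gamma_{r+1}B_f(\mathbf u_r\|\mathbf v_r).$$

Conditioned on the earlier stages, $\psi_r$ is fixed, and Lemma 4 applies with $\epsilon\le2^r\delta$. Summing over the stages yields

$$\mathbb E\,P(\bar{\mathbf w}_k)-\min P\le\sum_{r=1}^{k-1}\frac{\gamma_{r+1}}{\gamma_r^2}\,2^r\delta L^2+\Big(2^k\delta+\sqrt{2^{k+3}\delta}\Big)\frac{L^2}{\gamma_k}.$$

Our schedule satisfies $\gamma_{r+1}/\gamma_r^2=16\cdot4^{-r}A/\sigma$ and $\gamma_k=\sigma4^{k-1}/(A\sqrt\delta)$. The sum is therefore at most $16A\delta L^2/\sigma$, and the last term is at most $6A\delta L^2/\sigma$. Since $A\delta=\delta^{1-2^{-k}}$, the bound follows. Finally, $\delta^{-2^{-k}}\le T^{2^{-k}}\le2$ when $2^k\ge\log_2T$. ■

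We now insert the samplers of Sec. 2. Our first application covers support vector machines, for which $L$ is the largest norm of an instance. It follows from Lemma 2 with $p=2$.

**Corollary 1** *Let $f=\frac12\|\cdot\|_2^2$, $T\ge4$ and $1\le k\le\lceil\log_2\log_2T\rceil$. For all $m$ and $n$, there is an oblivious algorithm that uses $k$ random indices and at most $k(2\log_2T+6)$ further bits, and whose expected error is*

$$O\!\left(\frac{L^2}\sigma\Big(\frac{\log^2T}T\Big)^{1-2^{-k}}\right).$$

The second application covers logistic regression with entropic regularization. Let $p$ be the least even integer with $p\ge\max\{2,\log n\}$. Then $\|\mathbf x\|_\infty\le\|\mathbf x\|_p\le e\|\mathbf x\|_\infty$, so Lemma 2 gives a $16e^2p$-sampler for the $\ell_\infty$ norm.

**Corollary 2** *Let $f$ be the entropy on the simplex, with $n\ge2$, and let the losses be $L$-Lipschitz in the $\ell_1$ norm. For $T$ and $k$ as above, $k$ random indices and $O(k\log^2(n)\log T)$ further bits suffice for expected error*

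$$O\!\left(\frac{L^2}\sigma\Big(\frac{\log(n)\log^2T}T\Big)^{1-2^{-k}}\right).$$

The third application uses a single trajectory of a Markov chain. Let $t_{\rm mix}$ be its mixing time to total variation distance $1/4$.

**Corollary 3** *Let $f=\frac12\|\cdot\|_2^2$, and let $S$ lie in the ball of radius $L/\sigma$ about the origin. Suppose that the indices come from an ergodic reversible chain with stationary law $\pi$, started anywhere. Then $T+O(t_{\rm mix}\log(T)\log\log T)$ steps of the chain suffice for expected error $O(t_{\rm rel}L^2\log^2(T)/(\sigma T))$.*

**Proof** Take $k=\lceil\log_2\log_2T\rceil$ and $\kappa=2t_{\rm rel}$. Before each stage, skip $t_{\rm mix}\lceil\log_2(kT)\rceil$ steps. Given the past, the stage then starts within total variation distance $1/(kT)$ of $\pi$. The $k$ blocks of indices are thus jointly within distance $1/T$ of independent stationary runs, to which Thm. 2 and Example 2 apply. Since $P-\min P\le3L^2/\sigma$ on $S$, the difference costs at most $3L^2/(\sigma T)$. ■

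Up to logarithms, accuracy $\epsilon$ therefore takes $t_{\rm mix}+t_{\rm rel}L^2/(\sigma\epsilon)$ steps. This is the form familiar from estimating a single mean.

Thm. 2 also applies to problems without regularization. If $0\le f\le\rho^2/2$ on $S$, take $\sigma=(L/\rho)\,\delta^{1/2-2^{-k-1}}$. Then $\mathbb E F(\mathbf w)-\min_SF\le23L\rho\,\delta^{1/2-2^{-k-1}}$.

## 5 Lower Bounds

We now show that the Euclidean exponents cannot be improved. In the hard instance, an algorithm can reduce its error along one direction only by creating error along new directions, which are labeled by the examples that it used. Repairing these requires an index that could not be predicted from those examples. The repair creates further error, and after $k$ repairs the randomness is exhausted.

From [19] we borrow the devices of withholding terms from the queried losses and of hiding directions by a random rotation. Directions to which a sample is blind also underlie the constructions of [6, 17].

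**Theorem 3** *Let $k\ge0$ be an integer, let $S$ be the Euclidean ball of radius $\rho$ about the origin, and let $0<D\le\rho$. Set $K=T$ for oblivious algorithms and $K=2^{T^{k+1}}$ for general ones. Assume that $n$ is sufficiently large in terms of $m,T,k$ and $\rho/D$. For every algorithm with*

$$N<\Big(\frac m{4K}\Big)^{k+1}$$

*seeds, there are non-negative convex $L$-Lipschitz losses and a vector $\mathbf u$ with $\|\mathbf u\|_2=D$ and $F(\mathbf u)=0$, such that under every seed the output $\mathbf w$ satisfies*

$$F(\mathbf w)\ge\frac{LD}8\,T^{-1/2+2^{-k-1}} .$$

**Proof** *The losses.* For $0\le r\le k$, let $c_r=T^{(2^{r-k}-1)/2}\le1$. Note that $c_{r+1}=c_r^2\sqrt T$. Let $\theta=c_0D\,2^{-T/2}/20$.

Take orthonormal vectors $\mathbf e_\tau$, one for each sequence $\tau$ over $[m]$ of length $|\tau|\le k+1$. Let $M$ be their number, and set $\mathbf u=-D\mathbf e_\emptyset$. Write $\tau j$ for $\tau$ followed by $j$, and for $|\tau|\le k$ define

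$$\mathbf b_{\tau j}=c_{|\tau|}\mathbf e_\tau-\mathbf e_{\tau j}.$$

A *pattern* $H$ assigns a set $H(\tau)\subseteq[m]$ to each $\tau$ with $|\tau|\le k$. It determines the losses

$$\ell_j(\mathbf w)=\frac L2\Bigg(\sum_{|\tau|\le k,\ j\notin H(\tau)}\big(\langle\mathbf b_{\tau j},\mathbf w-\mathbf u\rangle-\theta\big)_+^2\Bigg)^{1/2}.\tag{5}$$

These losses are convex and vanish at $\mathbf u$. They are $L$-Lipschitz because, for fixed $j$, the map $\mathbf w\mapsto(\langle\mathbf b_{\tau j},\mathbf w\rangle)_\tau$ has norm at most 2. A query returns the gradient where the loss is positive, and zero elsewhere. We will choose the vectors first and the pattern second.

*Simulated runs.* For a pattern and a seed, we simulate the algorithm as follows. Let $R_0=\{\emptyset\}$. Answer query $(j_t,\mathbf w_t)$ using only the terms of Eq. (5) with $\tau\in R_{t-1}$, and set

$$R_t=R_{t-1}\cup\{\tau j_t:\ \tau\in R_{t-1},\ |\tau|\le k,\ j_t\notin H(\tau)\}.$$

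We may assume that exactly $T$ queries are made, and we denote the output by $\mathbf w_{T+1}$. Each $R_t$ is closed under prefixes and consists of subsequences of $(j_1,\dots,j_t)$. Let $U_t$ be the span of $\{\mathbf b_\tau:\tau\in R_t,\ \tau\ne\emptyset\}$, and let $U_t'$ be its orthogonal complement within the span of all the $\mathbf e_\tau$.

*Choice of the vectors.* We claim that the vectors can be chosen so that

$$\|\operatorname{proj}_{U_t'}\mathbf w_{t+1}\|_2\le\theta/2\quad\text{for all patterns, all seeds and all }0\le t\le T.\tag{6}$$

Draw the orthonormal family uniformly at random. Fix a pattern, a seed and a list $j_1,\dots,j_t$. Feed the algorithm the simulated answers for these indices, whichever indices it asks for. The set $R_t$ is then fixed, and $\mathbf w_{t+1}$ is a function of the vectors $\mathbf b_\tau$ that span $U_t$.

Given these vectors, $U_t'$ is a uniformly random subspace of $U_t^\perp$ of dimension at most $M$. The squared projection thus has expectation at most $\rho^2M/(n-M)$. The number of patterns, seeds and lists is bounded independently of $n$. For large $n$, Markov's inequality and a union bound give one family that works for all of them. Every simulated run coincides with the run for its own list of indices, so Eq. (6) follows. Fix such a family.

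If $\tau\notin R_{t-1}$, then $\mathbf e_\tau$ and $\mathbf e_{\tau j}$ both lie in $U'_{t-1}$ and are orthogonal to $\mathbf u$. By Eq. (6), the corresponding term of Eq. (5) vanishes at $\mathbf w_t$. Hence the simulated run is the true run, for every pattern and every seed.

*Choice of the pattern.* Let $W_s$ be the set of indices that are queried under seed $s$ for at least one pattern. We claim that $|W_s|\le K$. This is clear for an oblivious algorithm. In general, $R_{t-1}$ contains at most $T^k$ sequences of length at most $k$. Given the run so far, the answer on round $t$ and the set $R_t$ are determined by which of these sequences satisfy $j_t\notin H(\tau)$. There are thus at most $2^{(t-1)T^k}$ possible runs before round $t$, and

$$|W_s|\le\sum_{t=1}^T2^{(t-1)T^k}\le2^{T^{k+1}}.$$

Let $N(\tau)$ be the number of seeds $s$ for which all entries of $\tau$ lie in $W_s$. Then $\sum_jN(\tau j)\le KN(\tau)$. We choose

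$$H(\tau)=\{j:\ N(\tau j)>4KN(\tau)/m\},$$

so that $|H(\tau)|\le m/4$. Fix any seed and let $R=R_T$. If some $\tau\in R$ had length $k+1$, we would have

$$1\le N(\tau)\le(4K/m)^{k+1}N<1.$$

Therefore every sequence in $R$ has length at most $k$.

*The loss of the output.* Let $\mathbf w=\mathbf w_{T+1}$, and let $\mathbf w^\circ$ be its projection onto $U_T$. For $\tau\in R$, set

$$x_\tau=\langle\mathbf e_\tau,\mathbf w^\circ-\mathbf u\rangle,\qquad y_\tau=(c_{|\tau|}x_\tau-2\theta)_+ .$$

Suppose that $j$ was never queried and that $j\notin H(\tau)$. Then $\tau j\notin R$, and Eq. (6) gives $(\langle\mathbf b_{\tau j},\mathbf w-\mathbf u\rangle-\theta)_+\ge y_\tau$. The assumption on $N$ implies $m>4T$, so each $\tau\in R$ has at least $m/2$ such indices $j$. Averaging Eq. (5) over $j$ and using the triangle inequality, we get

$$F(\mathbf w)\ge\frac L4\|\mathbf y\|_2 .\tag{7}$$

Let $C_r=c_0\cdots c_{r-1}$, with $C_0=1$. Since $R$ is closed under prefixes, the vector $\sum_{\tau\in R}C_{|\tau|}\mathbf e_\tau$ is orthogonal to every $\mathbf b_\tau$ that spans $U_T$. Its inner product with $\mathbf w^\circ-\mathbf u$ therefore equals $D$, and

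$$D=\sum_{\tau\in R}C_{|\tau|}x_\tau\le\sum_{\tau\in R}\frac{C_{|\tau|}}{c_{|\tau|}}\,(y_\tau+2\theta).$$

The recursion for $c_r$ gives $(C_r/c_r)^2T^r=1/c_0^2$ for all $r\le k$. The set $R$ contains at most $T^r/r!$ sequences of length $r$, and at most $2^T$ sequences in all. By the Cauchy–Schwarz inequality,

$$D\le\frac{\sqrt e}{c_0}\Big(\|\mathbf y\|_2+2\theta\,2^{T/2}\Big)=\frac{\sqrt e}{c_0}\Big(\|\mathbf y\|_2+\frac{c_0D}{10}\Big).$$

Thus $\|\mathbf y\|_2\ge c_0D/2$, and Eq. (7) completes the proof. ■

Taking $D=\rho$ matches the exponent obtained at the end of Sec. 4 for problems without regularization. For Eq. (1) we obtain the following.

**Corollary 4** *Let $f=\frac12\|\cdot\|_2^2$, let $S$ be the ball of radius $L/\sigma$, and let $n$ be sufficiently large in terms of $m,T,k$. For every algorithm with $N<(m/(4K))^{k+1}$ seeds, there are convex $L$-Lipschitz losses such that, under every seed,*

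$$P(\mathbf w)-\min_SP\ge\frac{L^2}{128\,\sigma}\,T^{-1+2^{-k}}.$$

**Proof** Apply Thm. 3 with $D=Lc_0/(8\sigma)$. Then $P(\mathbf w)-P(\mathbf u)\ge Lc_0D/8-\sigma D^2/2=L^2c_0^2/(128\sigma)$. ■

The algorithm of Corollary 1 has at most $(64mT^2)^k$ seeds. If $k<\alpha<k+1$, then for all sufficiently large $m$,

$$(64mT^2)^k\le m^\alpha<\Big(\frac m{4K}\Big)^{k+1}.$$

This proves Eq. (2), where for $k=0$ the upper bound is attained by the minimizer of $f$. Among oblivious algorithms with at most $(64mT^2)^k$ seeds, the exponent of Corollary 1 is already optimal for $m\ge(8T)^{3k+1}$.

Furthermore, when $m$ and $n$ are sufficiently large, error $(L^2/\sigma)\log^{O(1)}(T)/T$ requires $T^{2^{-k}}\le\log^{O(1)}T$. Equivalently,

$$k\ge\log_2\log_2T-\log_2\log_2\log_2T-O(1).$$

The number of random indices in Thm. 2 is thus asymptotically optimal for this accuracy.

Finally, we show that the seed length of an oblivious algorithm must depend on the dimension in the entropic case, as it does in Corollary 2.

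**Theorem 4** *Let $f$ be the entropy on the simplex and let $T\le m/2$. For every oblivious algorithm with $N<n$ seeds, there are linear losses with coefficients in $[0,L]$ on which its expected error is at least $L/4-\sigma\log n$.*

**Proof** Draw distinct coordinates $j_0,j_1,\dots,j_N$ uniformly at random. The coefficient of $\ell_i$ is zero at $j_0$, zero at $j_s$ if index $i$ is queried under seed $s$, and $L$ otherwise. Exchanging $j_0$ and $j_s$ preserves the distribution of the instance and changes no loss that is queried under seed $s$. The expected weight of the output on $j_0$ is therefore at most $1/2$.

Every other coordinate has average coefficient at least $L/2$, so $\mathbb E\,P(\mathbf w)\ge L/4$. On the other hand, the vertex $j_0$ has objective value $\sigma\log n$. Hence some fixed choice of the coordinates gives the claim. ■

## A Technical Proofs

**Proof of Lemma 1** Let $h=g-\alpha f$ and $\mathbf w_\eta=\mathbf w+\eta(\mathbf v-\mathbf w)$, where $0<\eta\le1$. By the optimality of $\mathbf w$ and the convexity of $h$,

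$$0\le g(\mathbf w_\eta)-g(\mathbf w)\le\eta\big(h(\mathbf v)-h(\mathbf w)\big)+\alpha\big(f(\mathbf w_\eta)-f(\mathbf w)\big).$$

Dividing by $\eta$ and letting $\eta\to0$ gives $h(\mathbf v)-h(\mathbf w)+\alpha\langle\nabla f(\mathbf w),\mathbf v-\mathbf w\rangle\ge0$, which is the claim. ■

**Proof of Lemma 2** Let $d$ be the power of two in $[4T^{p/2},8T^{p/2})$. Marcus, Spielman and Srivastava [14] proved that for every $m$ and every $d\ge3$, there is a $d$-regular bipartite multigraph with $m$ vertices on each side whose non-trivial eigenvalues have absolute value at most $2\sqrt{d-1}$. Fix such a graph. Label the edges at each left vertex $s$ by the elements $y$ of the field $\mathbb F_d$, and let $\Gamma(s,y)$ be the corresponding neighbor.

Draw $s\in[m]$ and a polynomial $q$ over $\mathbb F_d$ of degree less than $p$, uniformly and independently. The polynomial takes $p\log_2d\le\frac{p^2}2\log_2T+3p$ bits. Fix distinct $z_1,\dots,z_T\in\mathbb F_d$ and set $i_t=\Gamma(s,q(z_t))$. Each $i_t$ is uniform on $[m]$. Given $s$, the indices are $p$-wise independent uniform neighbors of $s$.

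Let $G$ be the operator that averages a function over the neighbors of a left vertex, and let $\Pi$ average over all of $[m]$. Then $\|G-\Pi\|_{2\to2}\le2/\sqrt d\le T^{-p/4}$ and $\|G-\Pi\|_{\infty\to\infty}\le2$. By the Riesz–Thorin theorem, $\|G-\Pi\|_{p\to p}\le2/\sqrt T$. Given vectors with $\|\boldsymbol\mu_i\|_p\le1$, decompose

$$\sum_{t\in I}(\boldsymbol\mu_{i_t}-\bar{\boldsymbol\mu})=\mathbf X+\mathbf Y,\qquad\mathbf X=\sum_{t\in I}\big(\boldsymbol\mu_{i_t}-(G\boldsymbol\mu)_s\big),\qquad\mathbf Y=|I|\,\big((G-\Pi)\boldsymbol\mu\big)_s .$$

Applying the operator bound to each coordinate gives $(\mathbb E\|\mathbf Y\|_p^p)^{1/p}\le2|I|/\sqrt T\le2\sqrt{|I|}$.

Since $p$ is even, the conditional $p$-th moment of a coordinate $X_c$ given $s$ is the same as under full independence. Symmetrization and Khintchine's inequality give

$$\mathbb E X_c^p\le(2\sqrt p)^p\,\mathbb E\Big(\sum_{t\in I}\mu_{i_t,c}^2\Big)^{p/2}\le\big(2\sqrt{p|I|}\big)^p\,\frac1m\sum_{i=1}^m|\mu_{i,c}|^p .$$

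Summing over $c$ yields $(\mathbb E\|\mathbf X\|_p^p)^{1/p}\le2\sqrt{p|I|}$. Therefore $\mathbb E\|\mathbf X+\mathbf Y\|_p^2\le(2\sqrt p+2)^2|I|\le16p|I|$. ■
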